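# A Six-Helper State Whose Assisted Distillation Rate Without Feedback Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In assisted entanglement distillation, several helpers measure their shares of many copies of a state and broadcast the outcomes to Alice and Bob, who then distill ebits. For pure states the optimal rate is a minimum cut entropy. We show that no comparable formula exists for mixed states. We construct a single state of finitely many qubits, with rational entries and six helpers, whose optimal rate without feedback to the helpers is an uncomputable real number. We determine this rate exactly, as a sum over the halting Turing machines. The state is a flagged mixture of stabilizer states, and its distillable entanglement across every cut between Alice and Bob is rational. The uncomputability thus comes from the choice of the helpers' measurements. It follows that no computable sequence of upper bounds converges to the rate, and that its regularized expression has no computable speed of convergence. The proof uses the undecidability of subgroup tests and the polynomial Freiman–Ruzsa theorem.

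## 1. Introduction

A basic figure of merit for a network of quantum repeaters is the rate at which it can deliver ebits to two chosen users. The simplest repeaters measure what they hold and report the result. When the global state is pure, the power of such assistance [2] is completely understood. Smolin, Verstraete and Winter [3] and Horodecki, Oppenheim and Winter [4] showed that the optimal rate is the smallest entropy of a cut separating Alice from Bob.

Dutil and Hayden [1] extended the problem to mixed states. They proved that the minimum cut coherent information is achievable, and that the minimum cut distillable entanglement is an upper bound. Colomer and Winter [5] later obtained the lower bound with simultaneous random measurements. For the rate itself there is a regularized expression.

As noted in [1], the problem contains bipartite two-way distillation as a special case. One might hope that this is the only serious difficulty. The assisted rate could then be found whenever the bipartite problems involved are solvable, as they are for pure states.

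In this paper we show that this hope fails for one fixed state. Across every cut, it is locally equivalent to a flagged collection of Bell pairs together with separable states. Nevertheless, the digits of its assisted distillation rate decide the halting problem.

Several other communication problems are known to be algorithmically hard. Li [6] proved that the solvability of network coding is undecidable. Bhattacharyya, Mehta and Zhao [7] proved that estimating the quantum capacity is QMA-hard. The closest results are two recent ones. The main theorem of [8] states that no algorithm, given a channel, approximates its quantum capacity. In [9], a single classical Gaussian network is shown to have an uncomputable capacity. Our theorem has the single-instance form of [9], and concerns a finite-dimensional quantum state whose recipients have unlimited two-way communication. We use neither result, and claim no priority for techniques that our proof may share with them.

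The construction works as follows. Each helper holds the keys to some Bell pairs of Alice and Bob, masked by a function of a string that the recipients share in superposition. To use a helper's announcement, the recipients must measure part of that string. The loss is smallest when the six announcements are all built from one invertible matrix satisfying prescribed equations. Heralded dephasing favours permutation matrices. An optimal measurement on $n$ copies then describes a labelled graph on $n$ vertices obeying a local rule, and the rate records the density of certain labels.

Two deep theorems enter. The first is the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [10, 11] and building on $\mathrm{MIP}^*=\mathrm{RE}$ [12]. The second is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [13].

**Structure of the paper:** Section 2 recalls the task and states the result. Section 3 introduces a class of states and bounds their rates by classical entropies. Section 4 gives an optimization over permutations with an uncomputable value. Section 5 connects the two and proves the theorem. The appendix states the results we quote and contains two technical proofs.

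**Notation:** Logarithms are in base two, $H$ is the Shannon entropy, and $\mathbb F=\mathbb F_2$. Ranks are over $\mathbb F$. A subset $T\subseteq[N]$ is identified with its indicator vector. We write $x_T$ for the restriction of $x$ to $T$, and $\mathbb F^T$ for the vectors supported on $T$. A matrix $M$ defined for one copy acts on $n$ copies as $M\otimes I_n$. The set of indices $i\geq1$ of Turing machines that halt on the empty input is $\mathrm{Halt}$. A real number is *computable* if an algorithm approximates it to any requested accuracy. Constants in $O(\cdot)$ never depend on the number of copies.

## 2. The Task

Let $\psi^{ABC_1\ldots C_m}$ be shared by Alice, Bob and $m$ helpers. Each helper performs a POVM on his own systems and sends the outcome to Alice and Bob, who then use arbitrary local operations and classical communication (LOCC). No messages are sent to the helpers. Following [1], define

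$$
D_A(\psi)=\sup\sum_\mu p_\mu D(\psi^{AB}_\mu),\qquad D_A^\infty(\psi)=\lim_{n\to\infty}\frac1nD_A(\psi^{\otimes n}).
$$

Here the supremum is over the helpers' POVMs, $\mu$ is the list of outcomes, and $D$ is the two-way distillable entanglement. Since $D_A$ is superadditive, the limit is also a supremum. A *cut* assigns each helper to Alice or to Bob.

**Theorem 1.** *There is a state $\psi^{ABC_1\ldots C_6}$ of finitely many qubits, with rational matrix entries, having the following properties.*

(i) *It is a mixture of mixed stabilizer states, and Alice and Bob both hold a classical flag naming the component. Its distillable entanglement across every cut is rational.*

(ii) *There are positive rationals $q_0,q_1$ and a computable injection $t:\mathbb N\to\mathbb N$ such that*

$$
D_A^\infty(\psi)=q_0+q_1\sum_{i\in\mathrm{Halt}}2^{-t(i)}. \tag{1}
$$

*This number is not computable.*

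In particular, $D_A^\infty$ has no single-letter formula that can be evaluated numerically. The theorem also restricts formulas of a more general kind.

**Corollary 2.** *Let $\psi$ be the state of Theorem 1.*

(i) *Every computable sequence of upper bounds on $D_A^\infty(\psi)$ has infimum strictly larger than $D_A^\infty(\psi)$.*

(ii) *No computable sequence $\epsilon_n\to0$ satisfies $D_A^\infty(\psi)-\frac1nD_A(\psi^{\otimes n})\le\epsilon_n$ for all $n$.*

Part (i) covers effectively specified hierarchies of semidefinite programs. It also covers infima of computable expressions over auxiliary systems of unbounded size.

## 3. States with Locked Bell Pairs

We begin with a class of states for which the recipients' part of the task is easy.

**Definition 3.** A *linear source* consists of a finite $\mathbb F$-vector space $\mathcal S$, linear maps $z_j:\mathcal S\to\mathcal Z_j$ and $y_j:\mathcal S\to\mathcal Y_j$ for each helper $j$, and linear maps $e_\theta$ on $\mathcal S$ indexed by a random flag $\theta$ with finitely many values.

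Put $\kappa=\sum_j\dim\mathcal Y_j$. For a key $a=(a_j)\in\bigoplus_j\mathcal Y_j=\mathbb F^\kappa$, let $|\Phi_a\rangle=2^{-\kappa/2}\sum_b(-1)^{a\cdot b}|b\rangle|b\rangle$ and

$$
|\psi_{\theta,a,e}\rangle=|\mathcal S|^{-1/2}\sum_{s:\,e_\theta(s)=e}|s,s\rangle^{A_1B_1}|\Phi_a\rangle^{A_2B_2}\bigotimes_j|z_j(s),\,y_j(s)+a_j\rangle^{C_j}.
$$

The *state of the source* is

$$
\psi=\mathbb E_{\theta,a}\sum_e|\psi_{\theta,a,e}\rangle\langle\psi_{\theta,a,e}|\otimes|\theta,\theta\rangle\langle\theta,\theta|^{A_3B_3}, \tag{2}
$$

where $a$ is uniform. Alice holds $A_1A_2A_3$ and Bob holds $B_1B_2B_3$.

Thus the environment knows the key and the value $e_\theta(s)$. The state $\psi^{\otimes n}$ has the same form, with space $\mathcal S^n$ and independent flags.

Let $S$ be a random variable on $\mathcal S^n$ with an arbitrary distribution, independent of the flags. Write $Y_j=y_j(S)$, $Z_j=z_j(S)$ and $E=(\theta,e_\theta(S))$. Define

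$$
\Delta(S)=\sum_jH(Y_j|Z_j),\qquad \Lambda_c(S)=H(S|E)-c\,\Delta(S).
$$

Maximizing $\Lambda_c$ resembles index coding [14]: we want much entropy to remain while each $Z_j$ determines $Y_j$.

**Proposition 4 (Upper bound).** *Let $\lambda=\sup_n\max_S\Lambda_3(S)/n$. For every $n$,*

$$
D_A(\psi^{\otimes n})\le\kappa n+\max_S\Lambda_1(S)\le(\kappa+\lambda)n. \tag{3}
$$

**Proof:** The relative entropy of entanglement is convex and bounds $D$ from above [15]. It therefore suffices to bound its average over the flags and over the outcomes of rank one POVMs $\{|\phi_{j,\mu_j}\rangle\langle\phi_{j,\mu_j}|\}$. Define random variables $(S,a,\mu)$, independent of $\theta$, by

$$
P(s,a,\mu)=|\mathcal S|^{-n}2^{-\kappa n}\prod_j\big|\langle\phi_{j,\mu_j}|z_j(s),y_j(s)+a_j\rangle\big|^2 .
$$

Fix $\theta$ and $\mu$. The vectors left to Alice and Bob for different pairs $(a,e)$ are orthogonal, so their state has eigenvalues $P(a,e|\mu,\theta)$. Dephasing it in the computational basis gives a separable state with eigenvalues $2^{-\kappa n}P(s|\mu)$, each repeated $2^{\kappa n}$ times. The relative entropy to this separable state is the difference of the two entropies. By the chain rule, its average is

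$$
\kappa n+H(S|\mu)-H(a,e_\theta(S)|\mu,\theta)=\kappa n+H(S|E,\mu,a)-H(a|S,\mu).
$$

Given $S$ and $\mu$, the $a_j$ are independent, with laws $\nu_j(Y_j+a_j|Z_j,\mu_j)$, where $\nu_j(\,\cdot\,|z,\mu_j)$ is the distribution proportional to $|\langle\phi_{j,\mu_j}|z,\cdot\,\rangle|^2$. For fixed $a_j$, the function $y\mapsto\nu_j(y+a_j|z,\mu_j)$ is also a probability distribution. Gibbs' inequality gives

$$
H(a|S,\mu)=\sum_j\mathbb E\big[-\log\nu_j(Y_j+a_j|Z_j,\mu_j)\big]\geq\sum_jH(Y_j|Z_j,\mu,a).
$$

Our bound is thus at most $\kappa n$ plus the average of $\Lambda_1$ over the conditional laws of $S$ given $(\mu,a)$. This proves the first inequality.

For the second, take $r$ independent copies of any $S$. By the Slepian–Wolf theorem [16], there is a function $W$ of $S^r$ with $H(W)\le r\Delta(S)+o(r)$ and $H(Y_j^r|Z_j^r,W)=o(r)$ for all $j$. The average of $\Lambda_3$ over the conditional laws of $S^r$ given $W$ is then at least

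$$
rH(S|E)-H(W)-o(r)\geq r\Lambda_1(S)-o(r).
$$

It is also at most $rn\lambda$. Let $r\to\infty$. ∎

**Proposition 5 (Linear protocols).** *Let $f_j:\mathcal Z_j^n\to\mathcal Y_j^n$ be linear, and let $\mathcal K=\{s\in\mathcal S^n:y_j(s)=f_j(z_j(s))\text{ for all }j\}$. Then*

$$
D_A(\psi^{\otimes n})\geq\kappa n+\mathbb E_\theta\dim(\mathcal K\cap\ker e_\theta).
$$

**Proof:** Helper $j$ applies $|z,b\rangle\mapsto|z,b+f_j(z)\rangle$. He measures the first register in the Hadamard basis and the second in the computational basis. The first measurement introduces a known sign depending on $s$. The second gives $a_j+w_j(s)$, where $w_j=y_j+f_j\circ z_j$.

Alice measures all the $w_j(s)$, and so learns $a$. She also measures $e_\theta(s)$. After correcting signs, the recipients hold $\kappa n$ ebits and the uniform superposition of $|s,s\rangle$ over a coset of $\mathcal K\cap\ker e_\theta$. ∎

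## 4. An Uncomputable Optimization over Permutations

Fix a finite set of generators and a finite alphabet, some of whose letters are *rewarded*. A *labelled action* is a finite set $\Omega$, with a permutation for each generator and a letter at each point.

A *local rule* has a finite set $K$ of words in the generators and their inverses. It declares a point $p$ *good* or *bad* according to two pieces of information: the letters at the points $wp$ for $w\in K$, and the set of $w\in K$ that fix $p$.

**Proposition 6.** *There are a local rule, a positive integer $c_0$ and a computable injection $t$ such that the number*

$$
\omega=\frac1{c_0}\sum_{i\in\mathrm{Halt}}2^{-t(i)}
$$

*has the following properties.*

(i) *A labelled action with $\beta$ bad points has at most $\omega|\Omega|+10\beta$ rewarded points.*

(ii) *There are labelled actions without bad points whose fraction of rewarded points is arbitrarily close to $\omega$.*

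The proof is in Appendix A.2. We fix this rule from now on, and allow implied constants to depend on it.

To express the rule by matrices, consider $J,F\in\mathbb F^{k\times k}$, a column $R\in\mathbb F^k$, a matrix $L$ with $k$ columns, a column $h$ of the same height as $L$, and a row $L_0$ of length $k$. For $G\in GL_{kn}(\mathbb F)$, put

$$
\begin{aligned}
\Gamma(G)&=G^{-1}FGR,\\
\mathrm{err}(G)&=\operatorname{rank}(JG+GJ)+\operatorname{rank}(L\Gamma(G)+h),\\
\mathrm{cost}(G)&=\operatorname{rank}(L_0\Gamma(G)).
\end{aligned}
$$

**Proposition 7.** *One can choose $k,J,F,R,L,h,L_0$ so that the following hold.*

(i) *For every $n$, every permutation matrix $\Pi$ of size $kn$ satisfies $\mathrm{cost}(\Pi)\geq(1-\omega)n-O(\mathrm{err}(\Pi))$.*

(ii) *There are permutation matrices with $\mathrm{err}(\Pi)=0$, with $L_0\Gamma(\Pi)$ diagonal, and with $\mathrm{cost}(\Pi)/n$ arbitrarily close to $1-\omega$.*

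**Proof:** We first write the rule as a system of quadratic equations, and then pack the unknowns into one matrix.

*The equations.* Enlarge $K$ to a ball of positive radius in the free group, and write $1$ for the empty word. A *colour* is a list $c=(c_w,\ell_w)_{w\in K}$, with $c_w\in\{0,1,2,3\}$ and letters $\ell_w$, such that the rule accepts the letters $\ell_w$ and the fixed set $\{w:c_w=0\}$. A triple $(c,w,c')$ *clashes* if $\ell'_1\ne\ell_w$ or $c'_w=c_w\neq0$.

The unknowns $P_w,Q_c,Q_{w,c}$ are $n\times n$ partial permutation matrices, meaning that they have at most one nonzero entry in each row and column. The equations are

$$
P_w^\top P_w=I,\qquad P_g^\top P_{gw}=P_w\quad(g\text{ a generator};\ w,gw\in K), \tag{4}
$$

$$
Q_c^\top Q_c=Q_c,\qquad Q_c^\top Q_{c'}=0\quad(c\ne c'),\qquad\sum_cQ_c=I, \tag{5}
$$

$$
P_w^\top Q_{w,c}=Q_c,\qquad Q_{w,c}=Q_c\ \text{ if }c_w=0,\qquad Q_{c'}^\top Q_{w,c}=0\ \text{ if }(c,w,c')\text{ clashes}. \tag{6}
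$$

The *cost polynomial* is the sum of the $Q_c$ for which $\ell_1$ is not rewarded. In all these expressions, a term consisting of a single unknown $\sigma$ is read as $P_1^\top\sigma$. Every nonconstant term then has the form $\sigma^\top\sigma'$.

A labelled action without bad points gives an exact solution. For each $w$, assign $c_w=0$ to the fixed points of $w$, and colour its other cycles properly with $1,2,3$. Let $\ell_w$ at $p$ be the letter at $wp$. Take $P_w$ to be the matrix of $w$, take $Q_c$ to project onto the points of colour $c$, and put $Q_{w,c}=P_wQ_c$. The cost polynomial projects onto the unrewarded points.

Conversely, suppose each equation holds up to an error of rank $O(\delta)$. An error has boundedly many nonzero entries in each row. Every nonzero column meets a row of a given row basis, so the error has $O(\delta)$ nonzero columns. Call two matrices *close* if they differ in $O(\delta)$ columns. For partial permutations, closeness is preserved by products and transposes.

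By (4), each $P_w$ is close to a permutation matrix. Multiplying all unknowns on the left by one permutation matrix changes no term, so we may assume $P_1$ is close to $I$. Induction on word length then gives an action in which the matrix of each $w\in K$ is close to $P_w$. By (5), the $Q_c$ are close to the diagonal projectors of a colouring. Give each point the letter $\ell_1$ of its colour.

By (6), $Q_{w,c}$ is close to $P_wQ_c$. Hence, for all but $O(\delta)$ points $p$ and all $w\in K$, the letter at $wp$ is $\ell_w$, and $wp=p$ exactly when $c_w=0$. These points are good. Proposition 6(i) shows that the cost polynomial has rank at least $(1-\omega)n-O(\delta)$.

*The packing.* List the unknowns as $\sigma_1,\ldots,\sigma_d$. List all occurrences of nonconstant terms, including those of the cost polynomial, as $\sigma_{\alpha_r}^\top\sigma_{\beta_r}$ for $1\le r\le l$. Put $k=2dl$, and write $|r,b\rangle$ for the basis of $\mathbb F^l\otimes\mathbb F^{2d}$. Define

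$$
J=\sum_{r<l}\sum_b|r+1,b\rangle\langle r,b|,\qquad F=\sum_r|r,\alpha_r\rangle\langle r,\beta_r|,\qquad R=\sum_r|r,\beta_r\rangle .
$$

Suppose $\Pi=I_l\otimes\Sigma$, where $\Sigma$ is a permutation matrix of size $2dn$ whose first $d$ diagonal blocks are the $\sigma_b$. Then block $(r,\alpha_r)$ of $\Gamma(\Pi)$ is $\sigma_{\alpha_r}^\top\sigma_{\beta_r}$. Let each row of $L$ add up the terms of one equation, and let $h$ list the constant terms. Let $L_0$ add up the terms of the cost polynomial.

Any partial permutations occur as such blocks, because

$$
\begin{pmatrix}\sigma&I+\sigma\sigma^\top\\ I+\sigma^\top\sigma&\sigma^\top\end{pmatrix},\qquad\sigma=\bigoplus_b\sigma_b,
$$

is a permutation matrix. With Proposition 6(ii), this proves (ii).

For (i), let $\delta=\mathrm{err}(\Pi)$. The matrix $J$ divides the coordinates into directed paths of $l$ vertices, and $J\Pi+\Pi J$ has at most $2\delta$ nonzero columns. A path containing none of these columns is mapped by $\Pi$ onto a path, in order. So $\Pi$ is close to some $I_l\otimes\Sigma$. The diagonal blocks of $\Sigma$ satisfy the equations up to rank $O(\delta)$, and the first part of the proof applies. ∎

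## 5. The Six-Helper State

### 5.1 Construction

With the matrices of Proposition 7, let

$$
\mathcal S=\{(x,x',v,v',u,u',u''):\ u\in\mathbb F,\ \ x,x',v,v',u',u''\in\mathbb F^k,\ \ Lu''=hu\}.
$$

The helpers' maps are given in the table, so that $\kappa=8k$.

| $j$ | $z_j$ | $y_j$ |
|---|---|---|
| 1 | $x$ | $x'$ |
| 2 | $(v,u)$ | $(v',u',u'')$ |
| 3 | $x'+v'$ | $x+v$ |
| 4 | $x+Jv$ | $x'+Jv'$ |
| 5 | $x+Ru$ | $x'+u'$ |
| 6 | $x+u''$ | $x'+Fu'$ |

The flag independently selects each bit of $x$ and $x'$ with probability $1/2$, and the bit $L_0u''$ with probability $\eta$. The map $e_\theta$ outputs the selected bits. We choose the rational number $\eta>0$ later.

For $n$ copies, put $N=kn$. The selected positions form independent sets $T,T'\subseteq[N]$ and $T''\subseteq[n]$. The components of a random $S\in\mathcal S^n$ are written in capitals, and we set

$$
\mathbf V=(V,V',U,U',U''),\qquad E_0=(T,T',X_T,X'_{T'}).
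$$

Define the *deficit* of $S$ by

$$
\mathrm{def}(S)=\tfrac54N+n-H(S|E_0)+3\Delta(S).
$$

It does not depend on $\eta$.

### 5.2 Distributions with small deficit

**Lemma 8.** *The deficit is nonnegative. If $\mathrm{def}(S)\le\delta$, then each of*

$$
\Delta(S),\quad N-H(V),\quad n-H(U),\quad N-H(X|\mathbf V),\quad N-H(X'|\mathbf V),\quad I(X,X':\mathbf V)
$$

*is at most $5\delta$. Moreover, $H(X,X'|E_0)\geq N/4-2\delta$.*

**Proof:** Write $\Delta_j=H(Y_j|Z_j)$. The first three rows of the table give

$$
H(X'|X)=\Delta_1,\qquad H(\mathbf V)=H(V,U)+\Delta_2,\qquad H(X|X',\mathbf V)\le\Delta_3 .
$$

Applying Lemma 11 first to $T$ and then to $T'$, we obtain

$$
H(X|E_0,\mathbf V)\le\tfrac12H(X|T',X'_{T'},\mathbf V)\le\tfrac14H(X'|\mathbf V)+\tfrac12\Delta_3\le\tfrac14H(X|\mathbf V)+\tfrac14\Delta_1+\tfrac12\Delta_3 .
$$

Hence $H(S|E_0)\le H(V,U)+\frac14H(X|\mathbf V)+2\Delta(S)$, that is,

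$$
\mathrm{def}(S)\geq\Delta(S)+\big[N+n-H(V,U)\big]+\tfrac14\big[N-H(X|\mathbf V)\big].
$$

All three terms are nonnegative. This bounds the first three listed quantities by $\delta$ and the fourth by $4\delta$. The remaining claims follow from

$$
\begin{aligned}
H(X'|\mathbf V)&\geq H(X|\mathbf V)-\Delta_3,\\
I(X,X':\mathbf V)&\le N+\Delta_1-H(X|\mathbf V),\\
H(X,X'|E_0)&\geq H(S|E_0)-H(\mathbf V).\qquad∎
\end{aligned}
$$

The next lemma, proved in Appendix A.3, explains why dephasing selects permutations.

**Lemma 9 (Rigidity).** *Let $G\in GL_N(\mathbb F)$, and let $T,T'\subseteq[N]$ be independent and uniform. If $\mathbb E\dim(G\mathbb F^T\cap\mathbb F^{T'})\geq N/4-\delta$, then $\operatorname{rank}(G+\Pi)=O(\delta)$ for some permutation matrix $\Pi$.*

We can now bound the entropy of the bits $L_0U''$. The error in the bound is linear in the deficit, which will make our formula for the rate exact.

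**Proposition 10.** *There is a constant $c_1\geq1$ such that, for every $n$ and every random variable $S$ on $\mathcal S^n$,*

$$
H(L_0U''|X,X')\geq(1-\omega)n-c_1\,\mathrm{def}(S).
$$

**Proof:** Let $\delta=\mathrm{def}(S)$.

*Step 1: finding a subspace.* Put $\alpha=(X,X')$, $\beta=(V,V')$ and $\zeta=\alpha+\beta$. By Lemma 8, both $H(\alpha)$ and $H(\beta)$ are at least $N-O(\delta)$, and $I(\alpha:\beta)=O(\delta)$. Row 3 of the table gives $H(\zeta)\le N+\delta$. Hence also

$$
I(\alpha:\zeta)=H(\zeta)-H(\beta|\alpha)=O(\delta).
$$

By Lemma 12, for each value $z$ of $\zeta$ there is a subspace $\mathcal H_z\subseteq\mathbb F^{2N}$ such that the Ruzsa distances $d_z=d[(\alpha|\zeta=z);\mathcal H_z]$ have average $O(\delta)$.

Generate $\tilde\zeta$ from $\alpha$ with fresh randomness, using the conditional law of $\zeta$ given $\alpha$. Then $I(S:\tilde\zeta)=O(\delta)$. Let $S_z$ be $S$ conditioned on $\tilde\zeta=z$. The pair $(X,X')$ in $S_z$ has the law of $(\alpha|\zeta=z)$, and

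$$
\mathbb E_z\,\mathrm{def}(S_z)\le\delta+I(S:\tilde\zeta)=O(\delta).
$$

The average of $H(L_0U''|X,X')$ over the $S_z$ equals its value for $S$. It therefore suffices to prove the lower bound $(1-\omega)n-O(\mathrm{def}(S_z)+d_z)$ for each $S_z$. From now on we write $S$, $\mathcal H$ and $\delta$ for $S_z$, $\mathcal H_z$ and $\mathrm{def}(S_z)+d_z$.

*Step 2: finding a matrix.* Let $\xi$ be uniform on $\mathcal H$ and independent of $\alpha$. Twice the Ruzsa distance is the sum of the nonnegative quantities

$$
H(\alpha+\xi)-H(\alpha)\qquad\text{and}\qquad H(\alpha+\xi)-\dim\mathcal H=H(\alpha\bmod\mathcal H).
$$

Thus $H(\alpha\bmod\mathcal H)\le2\delta$ and $\dim\mathcal H\le H(\alpha)+2\delta\le N+O(\delta)$.

Since $H(X),H(X')\geq N-O(\delta)$, the two coordinate projections of $\mathcal H$ have images of dimension $N-O(\delta)$. Their kernels have dimension $O(\delta)$. Let $\mathcal H_0$ be a complement in $\mathcal H$ to the sum of these kernels. Both projections are injective on $\mathcal H_0$, so it lies in the graph of some $G\in GL_N(\mathbb F)$. Consequently,

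$$
H(X'+GX)\le H(\alpha\bmod\mathcal H_0)=O(\delta). \tag{7}
$$

*Step 3: the equations.* For $j=3,\ldots,6$, the variables $Z_j,Y_j$ are $X+P$ and $X'+P'$ in some order, where $(P,P')$ is respectively

$$
(V,V'),\qquad(JV,JV'),\qquad(RU,U'),\qquad(U'',FU').
$$

We have $P'+GP=(X'+P')+G(X+P)+(X'+GX)$. By (7) and Lemma 8, it follows that $H(P'+GP|Z_j)=O(\delta)$. Also $I(\mathbf V:Z_j)\le N-H(Z_j|\mathbf V)=O(\delta)$. Since $P'+GP$ is a function of $\mathbf V$, we conclude that $H(P'+GP)=O(\delta)$ in all four cases.

Writing $\Gamma=\Gamma(G)$, the following variables therefore have entropy $O(\delta)$:

$$
\begin{aligned}
(JG+GJ)V&=J(V'+GV)+(JV'+GJV),\\
U''+\Gamma U&=G^{-1}(FU'+GU'')+G^{-1}F(U'+GRU),\\
(L\Gamma+h)U&=L(U''+\Gamma U).
\end{aligned}
$$

For any matrix $M$ we have $H(MV)\geq\operatorname{rank}M-(N-H(V))$, and similarly for $U$. Hence $\mathrm{err}(G)=O(\delta)$. In the same way,

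$$
H(L_0U''|X,X')\geq H(L_0\Gamma U)-H(U''+\Gamma U)-I(X,X':\mathbf V)\geq\mathrm{cost}(G)-O(\delta). \tag{8}
$$

*Step 4: finding a permutation.* Given $E_0$ and $X'+GX$, the vector $X$ lies in a known coset of $\{x:x_T=0,\ (Gx)_{T'}=0\}$. By (7) and the last claim of Lemma 8, this space has expected dimension at least $N/4-O(\delta)$.

Lemma 9, applied to the complements of $T$ and $T'$, gives a permutation matrix $\Pi$ with $\operatorname{rank}(G+\Pi)=O(\delta)$. The matrix $G^{-1}+\Pi^{-1}$ has the same rank. Replacing $G$ by $\Pi$ thus changes err and cost by $O(\delta)$. Proposition 7(i) gives $\mathrm{cost}(G)\geq(1-\omega)n-O(\delta)$, and (8) finishes the proof. ∎

### 5.3 The rate

**Proof of Theorem 1:** Fix a rational $0<\eta\le1/c_1$, and let $\psi$ be the state of the source of Section 5.1. For every $S$, Lemma 11 gives

$$
H(S|E)=H(S|E_0)-H\big((L_0U'')_{T''}\big|T'',E_0\big)\le H(S|E_0)-\eta H(L_0U''|X,X').
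$$

By Proposition 10 and the nonnegativity of the deficit,

$$
\Lambda_3(S)\le\tfrac54N+n-\eta(1-\omega)n-(1-\eta c_1)\,\mathrm{def}(S)\le\big(\tfrac54k+1-\eta(1-\omega)\big)n .
$$

Proposition 4 now yields

$$
D_A^\infty(\psi)\le\kappa+\lambda\le8k+\tfrac54k+1-\eta(1-\omega). \tag{9}
$$

For the reverse inequality, take $\Pi$ as in Proposition 7(ii). In Proposition 5, use

$$
f_1=f_4=f_5=f_6=\Pi,\qquad f_3=\Pi^{-1},\qquad f_2(v,u)=(\Pi v,\ \Pi Ru,\ \Gamma(\Pi)u).
$$

The conditions of helpers 1 and 2 express all components in terms of $(x,v,u)$. Because $\mathrm{err}(\Pi)=0$, every tuple obtained in this way lies in $\mathcal S^n$ and meets the other four conditions. So $\mathcal K$ is parametrized freely by $(x,v,u)$.

In $\mathcal K\cap\ker e_\theta$, each coordinate of $x$ remains free with probability $1/4$, and $v$ is unrestricted. Since $L_0\Gamma(\Pi)$ is diagonal, on average $\eta\,\mathrm{cost}(\Pi)$ coordinates of $u$ are forced to vanish. Therefore

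$$
D_A(\psi^{\otimes n})\geq8kn+\tfrac54kn+n-\eta\,\mathrm{cost}(\Pi).
$$

Letting $\mathrm{cost}(\Pi)/n\to1-\omega$ proves equality throughout (9). This is (1), with $q_0=37k/4+1-\eta$ and $q_1=\eta/c_0$.

The sum in (1) is uncomputable by Specker's argument [17]. Suppose it were computable. Given $i$, enumerate Halt until the partial sum is certified to be less than $2^{-t(i)}$ below the total. Machine $i$ halts if and only if it has appeared by then, a contradiction.

It remains to prove (i). The entries of (2) are rational. For fixed $\theta$, the state is a marginal of the stabilizer state proportional to $\sum_{a,e}|\psi_{\theta,a,e}\rangle|a,e\rangle$. Across any cut, such a state is locally equivalent to an integer number $r_\theta$ of Bell pairs together with a separable state [18]. Both sides know $\theta$, so the rate $\mathbb E\,r_\theta$ is achievable. It is optimal by convexity of the relative entropy of entanglement, and it is rational. ∎

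**Proof of Corollary 2:** The partial sums of (1) form a computable sequence converging to the rate from below. A computable sequence of upper bounds with the same infimum would make the rate computable. This proves (i).

The numbers $\kappa+\max_S\Lambda_1(S)/n$ are computable uniformly in $n$, being maxima of explicit entropy expressions over a simplex. By (3) and equality in (9), they lie between $D_A(\psi^{\otimes n})/n$ and $D_A^\infty(\psi)$. A sequence as in (ii) would again make the rate computable. ∎

## 6. Discussion

We found the exact assisted distillation rate of a fixed six-helper state and showed that it is uncomputable. The rate is approached by protocols using only Clifford gates and Pauli measurements, and the recipients only have to extract Bell pairs from a known stabilizer state. What cannot be computed is how much the helpers gain by measuring longer blocks. The computable lower bound of [1] can therefore never be completed to a general computable formula.

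The result has three limitations. First, it concerns protocols without feedback. Proposition 4 uses the fact that the helpers do not learn the flags, and we make no claim about the rate of this state under unrestricted LOCC. Second, the state is very large and $q_1$ is very small, so the theorem does not prevent exact solutions for natural noise models. Third, we do not know whether six helpers are needed. It would be particularly interesting to decide whether a single helper can have an uncomputable rate on a state whose cuts are all solvable.

## Appendix A

### A.1 Miscellaneous facts

**Lemma 11 (Shearer's inequality).** *Let $T$ be independent of $(Y,W)$ and contain each coordinate of the random vector $Y$ with probability $p$. Then $H(Y_T|T,W)\geq pH(Y|W)$. Equivalently, $H(Y|T,Y_T,W)\le(1-p)H(Y|W)$.*

This follows by averaging $H(Y_T|W)\geq\sum_{i\in T}H(Y_i|Y_{<i},W)$ over $T$.

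The *Ruzsa distance* of two random vectors over $\mathbb F$ is $d[\alpha;\beta]=H(\alpha'+\beta')-\frac12H(\alpha)-\frac12H(\beta)$, where $\alpha',\beta'$ are independent copies. A subspace in an argument stands for its uniform distribution.

**Lemma 12** ([13, Lemma A.2 and Theorem 1.8]). *Let $\alpha,\beta$ be jointly distributed random vectors in $\mathbb F^r$, and let $\zeta=\alpha+\beta$. Then*

$$
\mathbb E_z\,d[(\alpha|\zeta=z);(\beta|\zeta=z)]\le3I(\alpha:\beta)+2H(\zeta)-H(\alpha)-H(\beta).
$$

*Moreover, for any two random vectors $\alpha,\beta$ in $\mathbb F^r$ there is a subspace $\mathcal H$ with $d[\alpha;\mathcal H]\le6\,d[\alpha;\beta]$.*

**Lemma 13 (Linearity test** [19]**).** *If $f:\mathbb F^N\to\mathbb F$ violates $f(x+y)=f(x)+f(y)$ on a fraction $\epsilon$ of all pairs, then $f$ differs from some linear function on at most a fraction $\epsilon$ of its inputs.*

**Theorem 14 (Subgroup tests** [10, Section 7], [11, Theorem 1.1]**).** *An algorithm, given $i$, outputs finitely many generators, a finite set $K_i$ of words, a family $\mathcal F_i$ of subsets of $K_i$, and a rational $\gamma_i>0$, with the following property. Say that a point of an action passes test $i$ if the set of words of $K_i$ fixing it belongs to $\mathcal F_i$. If $i\in\mathrm{Halt}$, then in some nonempty finite action every point passes. Otherwise, in every finite action at least a fraction $\gamma_i$ of the points fail.*

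In [10], a test is a distribution on finitely many conditions of this kind. The form above results from taking the conjunction of those with positive probability.

### A.2 Proof of Proposition 6

We combine all the tests of Theorem 14 into one local rule. Encoding computations by tilings is classical, and Hochman and Meyerovitch [20] used it to obtain uncomputable frequencies of tiles. Here we also need each violation of the rule to produce only a bounded reward.

*Step 1: three generators.* Let $x_0,\ldots,x_{d_i-1}$ be the generators of test $i$, padded so that $d_i\geq3$. In an action of three generators $\mathsf a,\mathsf b,\mathsf c$, interpret $x_j$ as $\mathsf a^{-j}\mathsf b\mathsf a^j$. Consider the following condition on a point $p$:

> $(*_i)$ If $\mathsf cp=p$, then $p$ passes test $i$ and $\mathsf c$ fixes every $x_j^{\pm1}p$.

It depends only on which words in a computable finite list fix $p$.

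If $i\in\mathrm{Halt}$, take an action on a set $\Xi$ in which all points pass. On $\Xi\times\mathbb Z_{d_i}$, put $\mathsf a(p,j)=(p,j+1)$ and $\mathsf b(p,j)=(x_jp,j)$. Let $\mathsf c$ fix level $0$ and permute the other levels cyclically. Every point then satisfies $(*_i)$, and a fraction $1/d_i$ of the points is fixed by $\mathsf c$.

*Step 2: a machine.* We use one deterministic Turing machine with a one-sided tape. Its valid inputs are strings $\mathtt B_t$ for $t\geq0$, and $\mathtt P_i,\mathtt R_i$ for $i\geq1$. Each consists of a letter, a unary number and an end marker. The machine halts exactly on the valid inputs, and does so on the rightmost cell it has used. The rectangular space-time diagram of a halting run is a *board*, and the input is its *type*.

Some states of the machine carry an *instruction*, which has no effect on the run. The instructions are start, fix, move, check, $\mathrm{mul}_g$ for $g\in\{\mathsf a,\mathsf b,\mathsf c\}^{\pm1}$, and $\mathrm{take}_1,\mathrm{take}_2$. The argument of a take instruction is the tape content up to the first end marker. The runs are as follows.

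- On $\mathtt B_0$ the machine issues no instruction. On $\mathtt B_{t+1}$ it issues $\mathrm{take}_1(\mathtt B_t)$ twice, in time polynomial in $t$.
- On $\mathtt P_i$ it treats in turn each pattern of fixed and moved words that violates $(*_i)$. It issues start. For each word of the list, it multiplies in the word letter by letter, issues fix or move according to the pattern, and multiplies in the inverse word. It then issues check. Let $a_i$ be the area of this board.
- On $\mathtt R_i$ it issues $\mathrm{take}_1(\mathtt P_i)$ exactly $b_i$ times, and then $\mathrm{take}_2(\mathtt B_{t(i)})$ once.

The computable integer $b_i$ is specified in Step 4. It depends only on test $i$ and the run on $\mathtt P_i$.

To define $t(i)$, take a routine that computes $b_i$ and issues the $b_i$ instructions, padded to last $\tau_i\geq d_ib_ia_i$ steps. The machine simulates this routine with a step counter and sets $t(i)=2^i(2\tau_i+1)$. Then $t$ is a computable injection, and the area of $\mathtt R_i$ is bounded by a fixed polynomial in $t(i)$. We may therefore fix an integer

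$$
c_0\geq\sum_t2^{-t}\operatorname{area}(\mathtt B_t)+\sum_i2^{-t(i)}\big(\operatorname{area}(\mathtt R_i)+d_ib_ia_i\big). \tag{10}
$$

*Step 3: the rule.* The generators are $\mathsf r$ (right), $\mathsf u$ (up), $\mathsf a,\mathsf b,\mathsf c$, an accumulator $\mathsf m$, two pointers $\mathsf t_1,\mathsf t_2$, and $\mathsf z$.

A point is either idle or a *cell*. A cell carries one bit and a *control label*. The control label records a tape symbol, the machine state if the head is present, and the instruction of the row. It also records which borders the cell lies on, and whether it belongs to the argument of a take instruction. An *origin* is a cell on the left and bottom borders. The rewarded points are the origins with tape symbol $\mathtt R$.

A point is good if it meets all the conditions below that apply to it.

1. The usual local conditions for a space-time diagram hold. The right neighbour of a cell off the right border is a cell off the left border, and likewise upwards. Off the top and right borders, $\mathsf r\mathsf up=\mathsf u\mathsf rp$. Border marks, instructions and argument marks are consistent between neighbours and with the machine state. The bottom row is an initial configuration, and each further row follows by one step, with the head inside the frame. The top row is the first halting row and has the head at its right end.
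2. For a cell $p$ and $g\in\{\mathsf a,\mathsf b,\mathsf c\}^{\pm1}$, the point $gp$ has the same control label as $p$. Also $g\mathsf rp=\mathsf rgp$ off the right border, and $g\mathsf up=\mathsf ugp$ off the top border.
3. At an origin, $\mathsf mp=p$. On the left border below the top, $\mathsf m\mathsf up=\mathsf ug\mathsf mp$, where $g$ is the letter of the row's mul instruction, or $1$ if there is none. The bit of $\mathsf up$ equals the bit of $p$, with three exceptions: start sets it to $1$, fix sets it to $0$ if $\mathsf mp\ne p$, and move sets it to $0$ if $\mathsf mp=p$. At a check instruction, the bit of the left cell must be $0$.
4. In a row with instruction $\mathrm{take}_e$, the pointer $\mathsf t_e$ maps the left cell to an origin fixed by $\mathsf c$. Along the argument, it preserves tape symbols and commutes with $\mathsf r$.
5. If $p$ is an origin whose row begins with $\mathtt B_0$, then none of $\mathsf zp,\ldots,\mathsf z^{c_0-1}p$ is such an origin.

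An equation $wp=w'p$ says that $w^{-1}w'$ fixes $p$. These conditions therefore form a local rule.

*Step 4: intact boards.* Consider a labelled action with $\beta$ bad points. From an origin $o$, visit the points $\mathsf u^y\mathsf r^xo$ row by row, respecting the border marks, and stop at the first bad point. A visited cell determines $o$, $x$ and $y$, by walking down and then left to the borders. No point is thus visited twice, and the visit ends.

If the visit meets no bad point, call $o$ *intact*. Its cells then form a board. Otherwise the first bad point is $o$ itself, or the image under $\mathsf r$ or $\mathsf u$ of a visited good cell. So the number $f$ of origins that are not intact satisfies $f\le3\beta$.

Measure distances using $\mathsf r,\mathsf u,\mathsf a,\mathsf b,\mathsf c$ and their inverses. Let $o$ be an intact origin of type $\mathtt P_i$, far from all bad points. By condition 2, its images $wo$ under short words in $\mathsf a,\mathsf b,\mathsf c$ are intact origins of the same type. By condition 3 and induction on $y$,

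$$
\mathsf m\mathsf u^yo=\mathsf u^yw_yo,
$$

where $w_y$ is the product of the letters multiplied in before row $y$. The instructions fix and move therefore test whether $w_yo=o$. The checks exclude every violating pattern, so $o$ satisfies $(*_i)$.

Let $\Omega_i$ be the set of intact origins of type $\mathtt P_i$ fixed by $\mathsf c$. Let each $x_j$ act on $\Omega_i$ by its first-return map. Suppose $o\in\Omega_i$ is far enough from all bad points. Repeated use of $(*_i)$ shows that the path of every word of $K_i$ starting at $o$ stays in $\Omega_i$. Hence $o$ passes test $i$ in the first-return action.

The distance $\rho_i$ required in this argument is computable from $a_i$ and the lengths of the words. At most $11^{\rho_i}\beta$ points lie within that distance of a bad point. Theorem 14 gives

$$
|\Omega_i|\le11^{\rho_i}\beta/\gamma_i\qquad\text{for }i\notin\mathrm{Halt}. \tag{11}
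$$

We set $b_i=\lceil2^i(3+11^{\rho_i}/\gamma_i)\rceil$.

*Step 5: proof of (i).* Let $n_t$ and $m_i$ count the intact boards of types $\mathtt B_t$ and $\mathtt R_i$. Condition 5 gives $n_0\le|\Omega|/c_0$.

A take instruction in an intact board points to an origin that is either not intact or of the requested type. Since $\mathsf t_1$ and $\mathsf t_2$ are injective, there are $f_t,f'_i\geq0$ with $\sum_tf_t\le f$ and $\sum_if'_i\le f$ such that

$$
2n_{t+1}\le n_t+f_t,\qquad m_i\le n_{t(i)}+f'_i,\qquad b_im_i\le|\Omega_i|+f .
$$

The first inequality gives $n_t\le2^{-t}n_0+\sum_{t'<t}2^{t'-t}f_{t'}$. Since the $t(i)$ are distinct, the second then gives

$$
\sum_{i\in\mathrm{Halt}}m_i\le\omega|\Omega|+2f.
$$

For $i\notin\mathrm{Halt}$, the third inequality and (11) give $m_i\le2^{-i}\beta$. At most $f$ rewarded points are not intact origins. The number of rewarded points is thus at most $\omega|\Omega|+3f+\beta\le\omega|\Omega|+10\beta$.

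*Step 6: proof of (ii).* Fix a finite nonempty set $I\subset\mathrm{Halt}$ and a sufficiently divisible integer $n_0$. Take $2^{-t}n_0$ boards $\mathtt B_t$ for each $t\le\max_{i\in I}t(i)$. For each $i\in I$, take $2^{-t(i)}n_0$ boards $\mathtt R_i$ and $d_ib_i2^{-t(i)}n_0$ boards $\mathtt P_i$. By (10), idle points can be added to make $|\Omega|=c_0n_0$.

Let $\mathsf a,\mathsf b,\mathsf c$ permute the boards $\mathtt P_i$ according to copies of the action of Step 1, and fix everything else. On the left cells of row $y$ of these boards, let $\mathsf m$ act as $w_y$, and elsewhere as the identity. Assign the bits as condition 3 prescribes. All checks succeed, because $(*_i)$ holds.

For each pointer, there are enough boards of each requested type fixed by $\mathsf c$ to give its take instructions distinct targets. Extend the partial injections $\mathsf r,\mathsf u,\mathsf t_1,\mathsf t_2$ arbitrarily to permutations. Let $\mathsf z$ have $n_0$ cycles of length $c_0$, each containing one origin of type $\mathtt B_0$.

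No point is bad, and the rewarded fraction is $c_0^{-1}\sum_{i\in I}2^{-t(i)}$. Letting $I$ exhaust Halt completes the proof. ∎

### A.3 Proof of Lemma 9

The argument reduces the lemma to the familiar test of a Boolean function against addition and conjunction [19, 21]. Let $D_T$ be the diagonal projector onto $\mathbb F^T$, and write $[\cdot,\cdot]$ for the commutator.

*A preliminary bound.* For every square matrix $M$ there is a diagonal matrix $D$ with

$$
\operatorname{rank}(M+D)\le12\,\mathbb E_T\operatorname{rank}[M,D_T]. \tag{12}
$$

To see this, let $M[I,I']$ be a largest invertible submatrix whose row set $I$ and column set $I'$ are disjoint. Let $r$ be its size. The commutator contains the submatrix $M[I\cap T,I'\setminus T]$. Keeping a random half of the rows, or of the columns, retains at least half the rank on average. The two selections are independent, so this submatrix has expected rank at least $r/4$.

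The matrix $M+M[\,\cdot\,,I']\,M[I,I']^{-1}M[I,\,\cdot\,]$ vanishes on the rows $I$ and the columns $I'$. By maximality, it also vanishes at $(i,j)$ whenever $i\neq j$ both lie outside $I\cup I'$. It is therefore diagonal apart from the $r$ rows $I'$ and the $r$ columns $I$. So $M$ is within rank $3r$ of a diagonal matrix, which proves (12).

*Addition.* Put $M_T=GD_TG^{-1}$. Intersect $G\mathbb F^T$ or $G\mathbb F^{T^c}$ with $\mathbb F^{T'}$ or $\mathbb F^{T'^c}$. The four resulting spaces are linearly independent, and $[M_T,D_{T'}]$ vanishes on each. Their expected total dimension is at least $N-4\delta$, so $\mathbb E\operatorname{rank}[M_T,D_{T'}]\le4\delta$.

By (12), there is a map $\sigma:\mathbb F^N\to\mathbb F^N$ with $\mathbb E\operatorname{rank}(M_T+D_{\sigma(T)})=O(\delta)$. Since $M_T$ is linear in $T$, the vector $\sigma(T+T')+\sigma(T)+\sigma(T')$ has expected Hamming weight $O(\delta)$. Applying Lemma 13 to each coordinate of $\sigma$ gives a matrix $Q$ with $\mathbb E\operatorname{rank}(M_T+D_{QT})=O(\delta)$. Every fixed $T$ is the sum of two uniformly distributed vectors. By linearity,

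$$
\operatorname{rank}(M_T+D_{QT})=O(\delta)\qquad\text{for every }T. \tag{13}
$$

*Conjunction.* Since $M_{T\cap T'}=M_TM_{T'}$, equation (13) shows that $Q(T\cap T')$ and $QT\cap QT'$ always differ in $O(\delta)$ coordinates. For a row $q$ of $Q$ with at least two ones, the bilinear form $q(T\cap T')+q(T)q(T')$ is nonzero. It then equals $1$ with probability at least $1/4$. Hence $Q$ has only $O(\delta)$ such rows.

Let $Z$ be the set of columns in which no row of weight one has its nonzero entry. The vector $QZ$ is supported on the rows just counted. By (13), $|Z|=\operatorname{rank}M_Z=O(\delta)$. For each column outside $Z$, choose a row of weight one with its entry there, and extend this matching to a permutation matrix $\Pi$. Then $\Pi$ and $Q$ agree in all but $O(\delta)$ rows.

*Conclusion.* As $D_{\Pi T}=\Pi D_T\Pi^{-1}$, equation (13) gives $\operatorname{rank}[\Pi^{-1}G,D_T]=O(\delta)$ for every $T$. By (12), $\Pi^{-1}G$ is within rank $O(\delta)$ of a diagonal matrix. Because $\Pi^{-1}G$ is invertible, this diagonal matrix has only $O(\delta)$ zeros on its diagonal, and over $\mathbb F_2$ its other diagonal entries equal $1$. Thus $\operatorname{rank}(G+\Pi)=O(\delta)$. ∎
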